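# Regional Rates and City Surcharges for Pricing and Routing on Large Random Networks

Claude

*Autonomous unpublished manuscript*

We ask how much coordination integrated pricing and routing requires on a large random network. The cities form a fixed number of regions with $n$ cities each. Ordered pairs of cities have independent, bounded costs, capacities and concave revenue functions, with laws that depend on the two regions. Costs are bounded away from zero. We show that the gain from integration, divided by $n^2$, converges to the value of a convex program of fixed size. Our main result assumes that this program is nondegenerate, a condition we show to be generic. With probability exponentially close to one, the optimal profit is then given *exactly* by an unconstrained convex program in $O(n)$ variables, namely regional rates and a bounded number of surcharges per city. If revenues are strictly concave, these numbers also determine each optimal price from the data of its own pair. Under a further second-order condition, the profit obeys a central limit theorem with an explicit loss per city.

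*Key words*: transportation, pricing, multicommodity flow, random network

## 1. Introduction

Models of freight pricing are usually solved one instance at a time, which says little about the form of the optimal tariff. Bumpensanti, Savelsbergh and Wang (henceforth BSW) study a carrier that prices every origin-destination (OD) pair and routes the resulting demand through a capacitated network. On random complete networks with ten cities and linear demand, they find that integration earns about 11% more than pricing each pair for its direct arc. They also find that competition for capacity links the prices in complicated ways. In this paper, we ask what happens to these links as the network grows. What must an OD pair know about the rest of the network in order to set its price optimally?

We allow more structure than the experiments of BSW have. Cities belong to regions, and the law of the data of a pair depends on its origin and destination regions. Regions can represent geography, hubs or directional imbalance, and optimal routes may have many arcs.

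Duality gives a first answer: one toll per arc suffices, which means order $n^2$ numbers. We show that $O(n)$ numbers suffice, with no loss of profit. Each pair is quoted one rate at which it can sell capacity on its own arc, and another at which it can buy a detour. Each quote is a regional rate plus a surcharge at either end. Our results are as follows.

1. The gain from integration is $n^2\Gamma+o(n^2)$ in probability, where $\Gamma$ is the value of a program on the regions (Theorem 1).
2. If that program is nondegenerate, then the error of the $O(n)$-variable description is zero, except with exponentially small probability (Theorem 2). Nondegeneracy holds after almost every perturbation in a simple family (Proposition 1).
3. Under a second-order condition, the profit has Gaussian fluctuations on the scale $n$. Local imbalances at the cities shift its mean by an explicit multiple of $n$ (Theorem 3).

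All four linear-demand designs of BSW satisfy our conditions. Their limiting gains are 15.5%, 11.9%, 11.5% and 12.0%. In the first two designs, with high probability, each optimal price in a large network is a function of the data of its own pair alone.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithm and the theorems, Section 5 works out examples, and Section 6 lists open questions. Proofs are in the Appendix.

## 2. Literature Review

Joint pricing and routing has been studied with given routes by Mitra et al. (2001) and for a single product by Sharkey (2011). Lin and Lee (2015) study zone pricing for freight. In our setting, a zonal form of the marginal costs is a conclusion. BSW give two algorithms for arbitrary networks, with errors $O(1/T)$ and $O(\log T/T)$ after $T$ multicommodity flow computations.

The closest work concerns the undirected complete graph with independent, identically distributed capacities and no costs. Aldous et al. (2009) find the limit of the largest flow that all pairs can send simultaneously. Khandwawala and Sundaresan (2010) find the limit of the best average concave utility. Both show that routes with one or two arcs are asymptotically sufficient. Our Theorem 1 is the counterpart of these results for directed networks with costs and regions, and it builds on their idea of matching spare capacity with unmet demand. Such limits determine the total objective up to $o(n^2)$. Theorems 2 and 3 determine it exactly and give its fluctuations. For a recent central limit theorem for a different random linear program, see Mordant (2026).

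Our proofs use the metric criterion for multicommodity flows (Iri 1971, Onaga and Kakusho 1971). It turns the dual into a directed relative of the metric nearness problem of Brickell et al. (2008). Packing detours exactly is akin to finding a fractional triangle decomposition (Dross 2016, Gruslys and Letzter 2020). Our key estimate, Lemma 3, adapts the averaging arguments used for coboundary expansion (Linial and Meshulam 2006) and direct sum testing (Dinur and Golubev 2019). The shift in Theorem 3 resembles the incidental parameter bias in panel models (Fernández-Val and Weidner 2016).

## 3. Problem Description

Fix an integer $q\ge1$ and constants $0<c_0\le K$. There are $q$ regions, each with $n$ cities. Every ordered pair $e=(u,w)$ of distinct cities is both an arc and an OD pair. Its *type* consists of

- a unit cost $c_e\in[c_0,K]$;
- a capacity $k_e\in[0,K]$;
- a concave, $K$-Lipschitz revenue function $r_e$ on $[0,\bar d_e]$, with $r_e(0)=0$ and $\bar d_e\le K$.

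A missing arc has $k_e=0$, and a missing market has $\bar d_e=0$. The pairs from region $i$ to region $j$ form the *lane* $(i,j)$, where $i=j$ is allowed. Types are independent, and those in lane $(i,j)$ have a law $\mu_{ij}$ that does not depend on $n$.

Let $\mathcal P_e$ be the set of paths from the origin of $e$ to its destination. The problem of BSW is

$$
\begin{aligned}
V_n=\max_{x\ge0,\,z,\,v}\quad&\sum_e\big(r_e(z_e)-c_ev_e\big)\\
\text{s.t.}\quad&z_e=\sum_{p\in\mathcal P_e}x_p\le\bar d_e,\qquad v_e=\sum_{p\ni e}x_p\le k_e\qquad\forall e.
\end{aligned}\tag{1}
$$

The price of $e$ is recovered from its demand $z_e$. The *Pricing only* policy uses direct arcs alone. We write $z^0_e$ for its demands and $V^0_n$ for its profit.

Constants may depend on the model but never on $n$. An event holds *with overwhelming probability* if its probability is at least $1-Ce^{-n/C}$ for a constant $C$.

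## 4. Algorithm

We first describe the choices of a single pair. Suppose that $e$ gives a net amount $f$ of capacity to the rest of the network. Its best profit is then

$$\psi_e(f)=\max\{r_e(z)-c_ev:\ v-z=f,\ 0\le z\le\bar d_e,\ 0\le v\le k_e\}.$$

This function is concave and continuous on $[-\bar d_e,k_e]$, and $V_n^0=\sum_e\psi_e(0)$. The gains from selling capacity at rate $a$ and from buying detours at rate $b$ are

$$\alpha_e(a)=\max_{f\ge0}\{\psi_e(f)+af\}-\psi_e(0),\qquad \beta_e(b)=\max_{f\ge0}\{\psi_e(-f)-bf\}-\psi_e(0).$$

Both are convex, nonnegative and $K$-Lipschitz on $\mathbb R$. The function $\alpha_e$ is nondecreasing. It vanishes for $a\le c_0$, because lowering $v$ to $z$ saves at least $c_0$ per unit. Similarly, $\beta_e$ is nonincreasing and vanishes for $b\ge K$.

### 4.1. The Regional Program

Each lane $(i,j)$ has two *blocks*: a supply block with rate $a_{ij}$ and a demand block with rate $b_{ij}$. For a block $\kappa$ and a pair $e$ in its lane, put

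$$(\lambda_\kappa,g^\kappa_e,s_\kappa)=\begin{cases}(a_{ij},\alpha_e,+1)&\text{for a supply block},\\(b_{ij},\beta_e,-1)&\text{for a demand block},\end{cases}\qquad \bar g_\kappa=\mathbb E\,g_e^\kappa .$$

An *itinerary* is a sequence of regions $P=(i_0,\dots,i_h)$, with repetitions allowed and $2\le h\le\bar h:=\lceil K/c_0\rceil+1$. Its blocks are the supply blocks $\kappa_1,\dots,\kappa_h$ of its successive lanes and the demand block $\kappa_0$ of $(i_0,i_h)$. Its *slack* is $\mathrm{sl}_P(\lambda)=\lambda_{\kappa_1}+\dots+\lambda_{\kappa_h}-\lambda_{\kappa_0}$. The *regional program* is

$$\Gamma=\min\Big\{\sum_\kappa\bar g_\kappa(\lambda_\kappa):\ \mathrm{sl}_P(\lambda)\ge0\ \text{ for all }P\Big\}.\tag{2}$$

Clipping each $a_{ij}$ to $[c_0,K]$ and each $b_{ij}$ to $[0,K]$ preserves feasibility and does not raise the objective. We may therefore fix an optimal $\lambda^*$ with $a^*\ge c_0$ and $b^*\le K$. Call $P$ *tight* if $\mathrm{sl}_P(\lambda^*)=0$. The constraints are linear, so there are multipliers $y_P\ge0$, supported on tight itineraries, such that

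$$s_\kappa\bar W_\kappa\in\partial\bar g_\kappa(\lambda^*_\kappa),\qquad\text{where }\ \bar W_\kappa=\sum_Py_P\cdot\#\{\text{occurrences of }\kappa\text{ in }P\}.\tag{3}$$

**Theorem 1.** *For all laws $\mu_{ij}$ as in Section 3, $(V_n-V^0_n)/n^2\to\Gamma$ in probability.*

The proof is in Appendix B.1.

A block is *used* if $\bar W_\kappa>0$. A used block is *pinned* if $\bar g_\kappa$ is not differentiable at $\lambda_\kappa^*$. This can happen when the rate equals an atom of the cost distribution. We call the model *nondegenerate* if $\lambda^*$ and $y$ can be chosen so that the following hold.

- **(N1)** Every tight itinerary has $y_P>0$.
- **(N2)** For every pinned block, $s_\kappa\bar W_\kappa$ is in the interior of $\partial\bar g_\kappa(\lambda^*_\kappa)$.
- **(N3)** All optimal solutions of (2) agree on the used blocks.

These are strict complementarity and uniqueness conditions on a program whose size does not depend on $n$.

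They are generic in the following sense. Fix any laws and any $\epsilon\in(0,1/2)$, and let $\rho\in(0,K)^{2q^2}$ have one entry per block. With probability $\epsilon$, replace a pair by an arc with no market, cost $c_0$ and capacity $\rho_\kappa$, where $\kappa$ is its supply block. With another probability $\epsilon$, replace it by a market with no arc and revenue $Kz$ on $[0,\rho_\kappa]$, where $\kappa$ is its demand block.

**Proposition 1.** *The perturbed model is nondegenerate for Lebesgue-almost every $\rho$.*

The proof is in Appendix B.4.

### 4.2. The Surcharge Algorithm

From now on, assume (N1)–(N3). Regional rates balance the flows on average, but each city has its own random imbalance. We correct it with surcharges.

A used block $\kappa$ in lane $(i,j)$ has a tail end $\kappa^-$ in region $i$ and a head end $\kappa^+$ in region $j$. For every tight itinerary, join the ends that meet along it:

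$$\kappa_0^-\sim\kappa_1^-,\qquad \kappa_l^+\sim\kappa_{l+1}^-\quad(1\le l<h),\qquad\kappa_h^+\sim\kappa_0^+ .$$

We call the resulting equivalence classes *terminals*. Each lies in a single region. A terminal is *free* if it contains no end of a pinned block.

For each free terminal $\tau$ and each city $u$ in its region, introduce a surcharge $\pi_\tau(u)$. Set $\pi_\tau=0$ for the other terminals, and write $\pi_{\kappa^\pm}$ for the surcharge of the terminal containing $\kappa^\pm$. The regional rates may also move within the linear space

$$L=\{t=(t_\kappa)_{\kappa\text{ used}}:\ \mathrm{sl}_P(t)=0\text{ for tight }P,\ \ t_\kappa=0\text{ for pinned }\kappa\}.$$

For $t\in L$, define

$$\delta^\kappa_{uw}=t_\kappa+\pi_{\kappa^+}(w)-\pi_{\kappa^-}(u),\qquad G(t,\pi)=\sum_{\kappa\text{ used}}\ \sum_{e\text{ in the lane of }\kappa}g_e^\kappa(\lambda^*_\kappa+\delta^\kappa_e).\tag{4}$$

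The function $G$ is convex. Every terminal has at least two ends, so $G$ has at most $2q^2(n+1)$ variables. For fixed $t$, minimizing over $\pi$ is the dual of a *single-commodity* convex-cost flow problem.

**Algorithm 1** The Surcharge Algorithm.

1. Solve (2) and form the terminals.
2. Find a minimizer of $G$, and let $\hat\delta$ be given by (4).
3. Quote to each pair $e$ the rates $\hat a_e$ and $\hat b_e$, equal to $\lambda^*_\kappa+\hat\delta^\kappa_e$ on used blocks and to $\lambda_\kappa^*$ on unused blocks.
4. If $\alpha_e(\hat a_e)>0$, let $z_e$ maximize $r_e(z)-\hat a_ez$. Otherwise, if $\beta_e(\hat b_e)>0$, let $z_e$ maximize $r_e(z)-\hat b_ez$. Otherwise, keep $z_e=z_e^0$.
5. Route the demands $z$ at minimum cost.

Only the last step involves a multicommodity flow on the cities, and all prices are fixed before it.

**Theorem 2.** *When the model is nondegenerate, with overwhelming probability $G$ attains its minimum and*

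$$V_n=V_n^0+\min G .$$

*If every $r_e$ is also strictly concave, then on the same event Algorithm 1 returns an optimal solution of (1).*

Appendix B.2 contains the proof. The main step shows that no toll vector outside the family (4) gives a better dual bound. Leaving the family creates slack along heavily used routes, and this costs more than local imbalances can repay.

### 4.3. Fluctuations of the Profit

Let $Y_e=\psi_e(0)+\alpha_e(a^*_{ij})+\beta_e(b^*_{ij})$ for $e$ in lane $(i,j)$, and let $\nu^2$ be the sum over lanes of the variance of one such $Y_e$. For a free terminal $\tau$, the imbalance of city $u$ at the regional rates is

$$Z_\tau(u)=\sum_{\kappa^+\in\tau}\sum_w(g^\kappa_{wu})'(\lambda^*_\kappa)-\sum_{\kappa^-\in\tau}\sum_w(g^\kappa_{uw})'(\lambda_\kappa^*).$$

These blocks are not pinned, so the derivatives exist almost surely. Put $\sigma_\tau^2=\lim_n\operatorname{Var}Z_\tau(u)/n$.

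**Theorem 3.** *Let the model be nondegenerate. Suppose that, for every used unpinned block, $\bar g_\kappa$ has a second-order Taylor expansion at $\lambda^*_\kappa$ with second derivative $H_\kappa$. Suppose also that $\sum H_\kappa t_\kappa^2>0$ for all nonzero $t\in L$. Let $H_\tau$ be the sum of $H_\kappa$ over the ends in a free terminal $\tau$. Then $H_\tau>0$, and*

$$\frac{V_n-\mathbb E\sum_eY_e}{n}\ \Longrightarrow\ \mathcal N\Big(-\sum_{\tau\text{ free}}\frac{\sigma_\tau^2}{2H_\tau},\ \nu^2\Big).$$

The proof is in Appendix B.3.

## 5. Numerical Examples

The values below come from evaluating the formulas of Section 4. We ran no simulations.

### 5.1. The Linear Designs of BSW

Here $q=1$ and $r(z)=z(A-Bz)$. The parameters $B$, $c$ and $k$ are independent and uniform on $\{1,\dots,5\}$, and $A$ is independent and uniform on five consecutive integers. With $z(m)=(A-m)^+/(2B)$, we have almost everywhere on $[0,\infty)$

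$$\alpha'(a)=\mathbf 1[c<a]\,(k-z(a))^+,\qquad-\beta'(b)=\big(z(b)-k\mathbf 1[c<b]\big)^+ .$$

Only the itinerary with two arcs is tight. So (2) amounts to minimizing $F(a)=\mathbb E\alpha(a)+\mathbb E\beta(2a)$.

**Table 1** Gain of integration over Pricing only.

| $A$ | Slope of $F$ near $a^*$ | $a^*$ | $\mathbb E\psi(0)$ | $\Gamma$ | Limit | BSW ($n=10$) |
|---|---|---|---|---|---|---|
| 7–11 | jumps from −0.709 to 0.033 | 2 | 4.219 | 0.656 | 15.5% | 11.39% |
| 9–13 | jumps from −0.228 to 0.258 | 2.5 | 6.922 | 0.823 | 11.9% | 10.96% |
| 11–15 | linear on $(2.5,3)$, from −0.149 to 0.041 | 2.892 | 10.165 | 1.174 | 11.5% | 11.08% |
| 13–17 | linear on $(3,3.5)$, from −0.199 to 0.033 | 3.428 | 13.844 | 1.664 | 12.0% | 11.54% |

Since $\Gamma>0$, the slopes show that all four designs satisfy the hypotheses of Theorems 2 and 3. There is a single terminal.

In the first two designs, the demand block is pinned and $G$ has no variables. A pair that gains from selling capacity charges $(A+a^*)/2$, and a pair that gains from buying detours charges $(A+2a^*)/2$. All other pairs keep their Pricing only price. With overwhelming probability, this rule is exactly optimal. In the last two designs, the terminal is free and each city has one surcharge.

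The limit is not monotone in $A$, so the lack of monotonicity seen by BSW is not only an effect of small samples. Their figures average three instances with ten cities, and we make no claim about the accuracy of our limits at that size.

### 5.2. Two Regions Linked by a Hub Region

Let regions 1 and 2 be linked through region 3. Lanes $(1,3),(3,2),(2,3),(3,1)$ have unit capacities, costs uniform on $[1,2]$, and no markets. Lanes $(1,2)$ and $(2,1)$ have no arcs and have revenue $z(A-z)$, with $A$ uniform on $[4,5]$. All other lanes are empty.

The used blocks have $a^*=13/8$ and $b^*=13/4$. On unused blocks, take $a^*=5$ and $b^*=0$. The tight itineraries are $(1,3,2)$ and $(2,3,1)$, each with $y_P=5/8$, and the model is nondegenerate. Every region has two free terminals, one for each direction of travel.

A hub terminal has $\sigma^2_\tau=15/32$ and $H_\tau=2$. Each of the other four has $\sigma_\tau^2=49/192$ and $H_\tau=3/2$. Hence $(V_n-\tfrac{77}{48}n^2)/n$ is asymptotically normal with mean $-331/576$.

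## 6. Final Remarks

In large nondegenerate random networks with finitely many regions, regional rates and a few surcharges per city capture the whole value of integrating pricing and routing.

Three cases remain open. For degenerate models, we prove only the first-order limit. Our proof needs cities to have many common neighbors, so it does not cover networks whose density tends to zero. Finally, we do not know what replaces Theorem 2 when the laws vary continuously with location.

## Appendix

## A. Metric Formulation

A *quasi-metric* is an array $m\ge0$ with $m_{uu}=0$ and $m_{uw}\le m_{uu'}+m_{u'w}$. We use the following form of the criterion of Iri (1971) and Onaga and Kakusho (1971). On a complete directed graph, demands $z$ can be routed with loads at most $v$ if and only if $\sum_em_e(v_e-z_e)\ge0$ for every quasi-metric $m$. Since costs are positive,

$$V_n=\max\Big\{\sum_e\psi_e(f_e):\ \sum_em_ef_e\ge0\text{ for every quasi-metric }m\Big\}.\tag{5}$$

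The vector $f$ ranges over a compact box, so the minimax theorem gives $V_n=\inf_m\sum_e\max_f\{\psi_e(f)+m_ef\}$. By concavity, at most one of $\alpha_e(m_e)$ and $\beta_e(m_e)$ is positive. Therefore

$$V_n=V_n^0+\inf_{m\text{ quasi-metric}}\ \sum_e\big(\alpha_e(m_e)+\beta_e(m_e)\big).\tag{6}$$

## B. Proofs of Theorems

We begin with notation that is also used in Appendix C.

*Reference weights.* For each block, choose $\xi\in[0,1]$ so that $s_\kappa\bar W_\kappa$ is the combination of the left and right derivatives of $\bar g_\kappa$ at $\lambda_\kappa^*$ with coefficients $1-\xi$ and $\xi$. Let $s_\kappa W^{0,\kappa}_e$ be the same combination for $g_e^\kappa$. Then $W^{0,\kappa}_e\in[0,K]$, and its mean is $\bar W_\kappa$.

Under (N2), a pinned block has $0<\xi<1$. Let $J_e^\kappa$ be $\min(\xi,1-\xi)$ times the jump of $(g_e^\kappa)'$ at $\lambda^*_\kappa$. Then $0\le J^\kappa_e\le W_e^{0,\kappa}$, $\mathbb EJ_e^\kappa>0$, and

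$$g^\kappa_e(\lambda_\kappa^*+d)\ge g^\kappa_e(\lambda^*_\kappa)+s_\kappa W_e^{0,\kappa}d+J^\kappa_e|d|\qquad\forall d\in\mathbb R.\tag{7}$$

For a used unpinned block, let $D^\kappa_e(\eta)$ be the right derivative of $g_e^\kappa$ at $\lambda^*_\kappa+3\eta$ minus its left derivative at $\lambda^*_\kappa-3\eta$. Since $\bar g_\kappa$ is differentiable at $\lambda_\kappa^*$, we have $\mathbb ED^\kappa_e(\eta)\to0$ as $\eta\to0$.

For an unused block, (3) says that $\lambda^*_\kappa$ minimizes $\bar g_\kappa$. So $g_e^\kappa(\lambda^*_\kappa)=0$ almost surely. Sums over $\kappa$ below run over used blocks. The definition of $\bar W$ gives

$$\sum_\kappa s_\kappa\bar W_\kappa t_\kappa=\sum_Py_P\,\mathrm{sl}_P(t)\qquad\text{for every }t.\tag{8}$$

*Weight systems.* A *weight system* has an array $W^\kappa$ on the lane of each used block. In the nondegenerate case, it also has the arrays $J^\kappa$ of the pinned blocks. All entries lie in $[0,K]$, and diagonal entries are zero. The *nominal means* of the arrays are $\bar W_\kappa$ and $\mathbb EJ_e^\kappa$, which are positive.

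We write $\langle\cdot\rangle$ for the uniform average over cities, each in its own region. For arrays $\Delta=(\Delta^\kappa)$, an itinerary with $y_P>0$, and cities $u_0,\dots,u_h$ in its regions, put

$$\omega_P=W^{\kappa_0}_{u_0u_h}\prod_{l=1}^hW^{\kappa_l}_{u_{l-1}u_l},\qquad \mathrm{sl}_P(\Delta)=\sum_{l=1}^h\Delta^{\kappa_l}_{u_{l-1}u_l}-\Delta^{\kappa_0}_{u_0u_h},$$

$$\Lambda(\Delta)=\sum_\kappa s_\kappa\langle W^\kappa\Delta^\kappa\rangle,\qquad\|\Delta\|_W=\sum_\kappa\langle W^\kappa|\Delta^\kappa|\rangle .$$

Thus $P$ is viewed as a weighted cycle with $h+1\ge3$ vertices. Let $\bar\omega_P$ be the product of the nominal means on this cycle.

Let $\mathcal L$ be the linear space of arrays $\delta$ in (4). Surcharges cancel at joined ends, so

$$\mathrm{sl}_P(\delta)\equiv0\ \text{ for tight }P,\qquad\delta^\kappa\equiv0\ \text{ for pinned }\kappa\qquad(\delta\in\mathcal L).\tag{9}$$

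A weight system is *$\zeta$-typical* if the following holds. Take a region and at most four distinct cities. For each of these cities, choose an array and a direction linking it to the region. Then the product of the chosen entries, averaged over their common other endpoint in the region, is within $\zeta$ of the product of the nominal means.

### B.1. Proof of Theorem 1

Apply Lemma 1 with the rates $\lambda^*$. Paths with at most $\bar h$ arcs satisfy its hypothesis by (2), and longer paths have length greater than $K$. The law of large numbers gives $V_n-V_n^0\le n^2(\Gamma+o_p(1))$.

For the lower bound, fix $\zeta>0$ and take $W=W^0$. This system is $\zeta$-typical with overwhelming probability, by Lemma 2(a). In (6) we may assume $m\le K$, since truncation preserves the triangle inequality and does not raise the objective. By convexity,

$$n^{-2}\sum_e(\alpha_e+\beta_e)(m_e)\ge n^{-2}\sum_\kappa\sum_eg_e^\kappa(\lambda_\kappa^*)+\Lambda(m)-\Lambda(\lambda^*).$$

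The first term on the right tends to $\Gamma$. By (8), $\Lambda(\lambda^*)\to0$. Since $\mathrm{sl}_P(m)\ge0$, Lemma 2(c) gives $\Lambda(m)\ge-O(\zeta+1/n)$, uniformly in $m$. Now let $\zeta\to0$. $\square$

### B.2. Proof of Theorem 2

Choose a small $\zeta>0$, and then a small $\eta>0$ such that $\mathbb ED^\kappa_e(\eta)\le\zeta/2$ for all used unpinned blocks. By Lemma 4, with overwhelming probability $G$ attains its minimum and every minimizer has $|\hat\delta|\le3\eta$. Fix a minimizer, and write $\hat\lambda^\kappa_e$ for the rates in Step 3.

*Upper bound.* We check the hypothesis of Lemma 1. For small $\eta$, we have $\hat a\ge c_0-3\eta>0$. A path with between $2$ and $\bar h$ arcs follows an itinerary. If this itinerary is tight, all its blocks are used by (N1), and the path has slack zero by (9). If it is not tight, the slack stays positive for small $\eta$. A longer path has length at least $(\bar h+1)(c_0-3\eta)\ge K+3\eta$. Hence $V_n\le V_n^0+\min G$.

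*Lower bound.* At the minimizer, there are subgradients $s_\kappa W_e^\kappa\in\partial g_e^\kappa(\hat\lambda_e^\kappa)$ for which $\Lambda$ vanishes on $\mathcal L$. By (9), we may take $W^\kappa=W^{0,\kappa}$ on pinned blocks. On the other used blocks, $|W_e^\kappa-W_e^{0,\kappa}|\le D_e^\kappa(\eta)$.

By Hoeffding's inequality, all row and column averages of $D^\kappa(\eta)$ are at most $\zeta$ with overwhelming probability. Products of bounded numbers are Lipschitz in each factor. So Lemma 2(a) shows that $(W,J)$ is $O(\zeta)$-typical.

Let $m$ be any quasi-metric, and put $\Delta^\kappa=m-\hat\lambda^\kappa$. For tight $P$, we have $\mathrm{sl}_P(\Delta)=\mathrm{sl}_P(m)\ge0$. Define

$$T=\sum_{P\text{ tight}}\langle\omega_P\,\mathrm{sl}_P(\Delta)\rangle,\qquad T'=\sum_{\kappa\text{ pinned}}\langle J^\kappa|\Delta^\kappa|\rangle .$$

By convexity and (7),

$$n^{-2}\Big[\sum_e(\alpha_e+\beta_e)(m_e)-\min G\Big]\ge\Lambda(\Delta)+T'.\tag{10}$$

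Lemma 3 gives $\delta\in\mathcal L$ with $\|\Delta-\delta\|_W\le C(T+T')$. Subtracting $\delta$ changes neither $\Lambda$ nor the slacks along tight itineraries. Let $\gamma$ be the smallest of $1$ and the numbers $y_P/\bar\omega_P$ for tight $P$. It is positive by (N1). Lemma 2(c), applied to $\Delta-\delta$, gives

$$\Lambda(\Delta)+T'\ge\big(\gamma-O(\zeta+1/n)\big)(T+T')\ge0$$

for small $\zeta$ and large $n$. With (6) and (10), this proves $V_n\ge V_n^0+\min G$.

*Demands.* Let $(z,v)$ be optimal in (1), and put $f=v-z$. Equality holds in Lemma 1, so for every $e$,

$$r_e(z_e)-c_ev_e+\hat a_ef_e^+-\hat b_ef_e^-=\psi_e(0)+\alpha_e(\hat a_e)+\beta_e(\hat b_e).$$

If $\alpha_e(\hat a_e)>0$, this forces $f_e>0$. Then $(z_e,v_e)$ is a local, and hence global, maximizer of the concave function $r_e(z)-c_ev+\hat a_e(v-z)$ on $[0,\bar d_e]\times[0,k_e]$. So $z_e$ maximizes $r_e(z)-\hat a_ez$. The case $\beta_e(\hat b_e)>0$ is symmetric.

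If both gains vanish, then $(z_e,v_e)$ and $(z_e^0,z_e^0)$ both maximize the left side. They lie in a common half-plane $v\ge z$ or $v\le z$, where the left side is $r_e(z)$ plus a linear function. Strict concavity gives $z_e=z_e^0$.

Thus Step 4 finds the optimal demands, and Step 5 routes them optimally. $\square$

### B.3. Proof of Theorem 3

Step 1 of the proof of Lemma 4, applied to the functions $H_\kappa d^2/2$, shows that $H_\tau>0$. We have $V_n^0+G(0)=\sum_eY_e$ almost surely, and this sum obeys the classical central limit theorem. By Theorem 2, it is enough to show that

$$\min G-G(0)=-n\sum_\tau\frac{\sigma_\tau^2}{2H_\tau}+o_p(n).\tag{11}$$

We use centered vectors $\theta=(t,\pi)$ and the functions $B_\kappa$, both defined before Lemma 4. Put $|\theta|^2=n\sum t_\kappa^2+\sum\pi_\tau(u)^2$. By Lemma 4, we can choose $\eta_n\to0$ with $\eta_n\ge n^{-1/3}$ so that, with probability tending to one, all centered minimizers have $\|\theta\|_\infty\le\eta_n$. For a large constant $M$, let $\Theta$ be the set of centered $\theta$ with $|\theta|\le M$ and $\|\theta\|_\infty\le\eta_n$. Write

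$$G(\theta)-G(0)=\sum_{\kappa,e}s_\kappa W_e^{0,\kappa}\delta_e^\kappa+\sum_{\kappa,e}B_\kappa(\delta^\kappa_e)+R(\theta).$$

Here $R(\theta)$ is a sum of independent mean-zero terms, one for each pair. We estimate the three parts uniformly on $\Theta$.

By (8), the first part is $\sum Z_\tau(u)\pi_\tau(u)+O_p(n)\|t\|_\infty$, and the last term is $O_p(\sqrt n)$.

For the second part, centering gives

$$\sum_{u,w}(\delta^\kappa_{uw})^2=n^2t_\kappa^2+n\sum_w\pi_{\kappa^+}(w)^2+n\sum_u\pi_{\kappa^-}(u)^2,$$

and diagonal terms contribute $O(1)$. So the second part equals

$$\frac{n^2}2\sum_\kappa H_\kappa t_\kappa^2+\frac n2\sum_{\tau,u}H_\tau\pi_\tau(u)^2+o(n).$$

For the third part, fix $\epsilon>0$ and take an $\epsilon$-net of $\Theta$ in $|\cdot|$, of size $e^{O(n)}$. Pinned blocks contribute nothing to $R$. Before its mean is subtracted, each other term lies between $0$ and $D_e^\kappa(\eta_n)|\delta_e^\kappa|$. The terms are therefore $O(\eta_n)$, with total variance $o(n)$. By Bernstein's inequality, $\mathbb P(|R(\theta)|>\epsilon n)$ decays faster than any exponential in $n$. This controls $R$ on the net.

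By Hoeffding's inequality, $R(\theta)-R(\theta')$ is sub-Gaussian with variance proxy $O(n|\theta-\theta'|^2)$. Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) then gives

$$\mathbb E\sup_{|\theta-\theta'|\le\epsilon}|R(\theta)-R(\theta')|\le Cn\int_0^\epsilon\sqrt{\log(3M/s)}\,ds .$$

Letting $\epsilon\to0$, we obtain $\sup_\Theta|R|=o_p(n)$.

Each $Z_\tau(u)$ is a sum of $O(n)$ independent bounded terms and has mean $O(1)$. The sums for two cities share at most two pairs. Hence $\operatorname{Var}\sum_uZ_\tau(u)^2=O(n^3)$, and $n^{-2}\sum_uZ_\tau(u)^2\to\sigma_\tau^2$ in probability. Also $\langle Z_\tau\rangle=O_p(1)$ and $\max_u|Z_\tau(u)|=O_p(\sqrt{n\log n})$.

The quadratic approximation is minimized at $t=0$ and $\pi_\tau=-(Z_\tau-\langle Z_\tau\rangle)/(nH_\tau)$, where it has the value in (11). For large $M$, with probability tending to one, this point lies in $\Theta$, and $G(\theta)>G(0)$ at all points of $\Theta$ with $|\theta|=M$. By convexity, the centered minimizers of $G$ then lie in $\Theta$ too. This proves (11). $\square$

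### B.4. Proof of Proposition 1

We use the following result of Drusvyatskiy and Lewis (2011). Let $\Phi$ be a proper convex function on $\mathbb R^d$. For almost every $v$, the function $\Phi(\lambda)-v^\top\lambda$ has at most one minimizer, and at a minimizer, $0$ lies in the relative interior of its subdifferential.

Add the bounds $a\ge c_0$ and $b\le K$ to (2). On this polyhedron, the perturbed objective is $(1-2\epsilon)\sum\bar g_\kappa+\epsilon\sum s_\kappa\rho_\kappa\lambda_\kappa$ plus a constant, with sums over all blocks. So the result applies for almost every $\rho$. Let $\lambda^*$ be the unique minimizer.

Relative interiors of convex sets add. The relative interior of a finitely generated cone consists of the strictly positive combinations of its generators. Hence all tight itineraries and binding bounds have positive multipliers, $y_P$ and $\chi_\kappa$, such that $s_\kappa(\bar W_\kappa+\chi_\kappa)$ is in the relative interior of

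$$I_\kappa=(1-2\epsilon)\,\partial\bar g_\kappa(\lambda_\kappa^*)+\epsilon s_\kappa\rho_\kappa .$$

If no bound binds at $\kappa$, then $\chi_\kappa=0$ and $I_\kappa$ is the subdifferential of the perturbed $\bar g_\kappa$. If a bound binds, that subdifferential is $s_\kappa[0,\max|I_\kappa|]$, and $0\le\bar W_\kappa<\max|I_\kappa|$. This gives (3), (N1) and (N2).

Every optimal solution of the perturbed program (2) satisfies (3) with the same $y$. Its used rates therefore obey the bounds. Clipping its other rates to the bounds keeps it optimal, so uniqueness gives (N3). $\square$

## C. Lemmas

**Lemma 1.** *Suppose that $a_e\ge0$ for all $e$, and that $b_e\le\sum_{e'\in p}a_{e'}$ for every $p\in\mathcal P_e$ with at least two arcs. Then every feasible solution of (1), with $f=v-z$, satisfies*

$$\sum_e(r_e(z_e)-c_ev_e)\le\sum_e\big(r_e(z_e)-c_ev_e+a_ef_e^+-b_ef_e^-\big)\le\sum_e\big(\psi_e(0)+\alpha_e(a_e)+\beta_e(b_e)\big).$$

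*The second inequality holds term by term.*

*Proof.* Let $m$ be the shortest-path distance over the arcs with $f_e>0$, with lengths $a$, truncated at a large constant. This is a quasi-metric. If $f_e>0$, then $m_e\le a_e$. If $f_e<0$, then every available path has at least two arcs, so $m_e\ge b_e$. Hence $0\le\sum m_ef_e\le\sum(a_ef_e^+-b_ef_e^-)$. The second inequality follows from the definitions. $\square$

A *configuration* is a simple graph with at most $\bar h+3$ vertices and maximum degree at most four. Its vertices are assigned to regions, its edges are oriented and labeled by arrays, and some of its vertices are *roots*.

**Lemma 2.** *(a) For every $\zeta>0$, the reference weights are $\zeta$-typical with overwhelming probability.*

*(b) In a $\zeta$-typical system, place the roots of a configuration at distinct cities. Multiply the weights of the edges that meet a non-root, and average over the non-roots. The result is within $O(\zeta+1/n)$ of the product of the nominal means of those edges.*

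*(c) In a $\zeta$-typical system, all arrays $\Delta$ satisfy*

$$\Big|\Lambda(\Delta)-\sum_{P:\,y_P>0}\frac{y_P}{\bar\omega_P}\langle\omega_P\,\mathrm{sl}_P(\Delta)\rangle\Big|\le O(\zeta+1/n)\,\|\Delta\|_W .$$

*Proof.* (a) There are $O(n^4)$ averages. In each, discard the at most four terms whose common endpoint is a chosen city. All remaining entries belong to distinct pairs, so they are independent. Apply Hoeffding's inequality.

(b) Place the non-roots one at a time, using typicality at each step. A fraction $O(1/n)$ of the placements repeat a city.

(c) Expand $\mathrm{sl}_P(\Delta)$, and root the cycle at the two ends of the edge in question. By (b), each occurrence of $\kappa$ in $P$ gives $s_\kappa W^\kappa_{uw}\Delta^\kappa_{uw}$ the coefficient $y_P/\bar W_\kappa+O(\zeta+1/n)$. By (3), these coefficients sum to $1+O(\zeta+1/n)$. $\square$

**Lemma 3.** *Assume nondegeneracy. There is a constant $C$ such that the following holds for all small $\zeta$ and large $n$. Let $(W,J)$ be $\zeta$-typical, with $J^\kappa\le W^\kappa$ on pinned blocks. For any arrays $\Delta$, put*

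$$T=\sum_{P\text{ tight}}\langle\omega_P|\mathrm{sl}_P(\Delta)|\rangle,\qquad T'=\sum_{\kappa\text{ pinned}}\langle J^\kappa|\Delta^\kappa|\rangle .$$

*Then some $\delta\in\mathcal L$ satisfies $\|\Delta-\delta\|_W\le C(T+T')$.*

*Proof.* We write $\lesssim$ for inequality up to a constant. We use two facts repeatedly. The averages in Lemma 2(b) are bounded below by a positive constant, and any unwanted weight can be bounded above by $K$.

*Step 1: each array is close to a row term plus a column term.* Fix a used block and omit its superscript. It labels an edge of the cycle of some tight $P$. Put

$$Q=\Delta_{uw}-\Delta_{uw'}-\Delta_{u'w}+\Delta_{u'w'}.$$

If $W_{uw}W_{uw'}W_{u'w}W_{u'w'}Q\ne0$, then the four cities are distinct. Place $u$ or $u'$ at the tail of the edge, $w$ or $w'$ at its head, and any fixed cities at the other positions. The alternating sum of the four slacks is $\pm Q$, because every other edge meets at most one of the two doubled positions. Multiply by all the weights of this doubled cycle and average. By Lemma 2(b),

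$$\langle W_{uw}W_{uw'}W_{u'w}W_{u'w'}|Q|\rangle\lesssim T .$$

For $u\ne u'$, let $\phi(u,u')$ be the mean of $\Delta_{uw'}-\Delta_{u'w'}$ over $w'$, with weights $W_{uw'}W_{u'w'}$. Set $\phi(u,u)=0$. Then $\phi$ is antisymmetric, and

$$\big\langle W_{uw}W_{u'w}\,|\Delta_{uw}-\Delta_{u'w}-\phi(u,u')|\big\rangle\lesssim T.\tag{12}$$

The sum $\phi(u,u')+\phi(u',u'')+\phi(u'',u)$ vanishes unless the three cities are distinct. For every $w$, it is minus the sum of three of the differences in (12). Averaging over $w$ with weights $W_{uw}W_{u'w}W_{u''w}$ shows that its mean absolute value is $\lesssim T$.

Fix a city $u''$ that is no worse than average, and put $X(u)=\phi(u,u'')$. Then $\langle|\phi(u,u')-X(u)+X(u')|\rangle\lesssim T$. Let $X'(w)$ be the mean of $\Delta_{u'w}-X(u')$ over $u'$, with weights $W_{u'w}$. From (12),

$$\langle W_{uw}|\Delta_{uw}-X(u)-X'(w)|\rangle\lesssim T .$$

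Doing this for every used block, we obtain arrays

$$\tilde\Delta^\kappa_{uw}=\tilde t_\kappa+p_{\kappa^+}(w)-p_{\kappa^-}(u),\qquad\|\Delta-\tilde\Delta\|_W\lesssim T,$$

with a separate mean-zero function $p$ for each end.

*Step 2: joined ends nearly agree.* For tight $P$,

$$\mathrm{sl}_P(\tilde\Delta)=\mathrm{sl}_P(\tilde t)+\sum_{l=0}^hF_l(u_l),$$

where $F_l$ is the difference of the functions $p$ of the two ends joined at position $l$. By Step 1, $\langle\omega_P|\mathrm{sl}_P(\tilde\Delta)|\rangle\lesssim T$.

Double position $l$ alone and subtract the two slacks. Lemma 2(b) gives $\langle|F_l(u)-F_l(u')|\rangle\lesssim T$. Since $F_l$ has mean zero, $\langle|F_l|\rangle\lesssim T$. Since $\langle\omega_P\rangle$ is bounded below, it follows that $|\mathrm{sl}_P(\tilde t)|\lesssim T$.

For a pinned block, $J^\kappa\le W^\kappa$ gives $\langle J^\kappa|\tilde\Delta^\kappa|\rangle\lesssim T+T'$. The same doubling argument, applied to this single edge, gives

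$$\langle|p_{\kappa^+}|\rangle+\langle|p_{\kappa^-}|\rangle+|\tilde t_\kappa|\lesssim T+T'.$$

*Step 3: conclusion.* For each free terminal, let $\pi_\tau$ be the function $p$ of any one of its ends. Any two ends of a terminal are linked by a bounded number of joins. So every $p$ is within $O(T+T')$, in mean absolute value, of the surcharge of its terminal. This includes the terminals whose surcharge is zero.

The vector $\tilde t$ violates the fixed linear equations defining $L$ by $O(T+T')$. It is therefore within $O(T+T')$ of some $t\in L$. The array $\delta$ built from $(t,\pi)$ has the required property. $\square$

For a free terminal $\tau$, define $t^\tau_\kappa=\mathbf 1[\kappa^+\in\tau]-\mathbf 1[\kappa^-\in\tau]$. This is the array $\delta$ produced by $\pi_\tau\equiv1$, so $t^\tau\in L$ by (9). We can thus move the mean of each $\pi_\tau$ into $t$ without changing $\delta$. We call the resulting $(t,\pi)$ *centered*. We also put

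$$B_\kappa(d)=\bar g_\kappa(\lambda_\kappa^*+d)-\bar g_\kappa(\lambda_\kappa^*)-s_\kappa\bar W_\kappa d .$$

This function is convex, Lipschitz, nonnegative, and zero at $d=0$.

**Lemma 4.** *Assume nondegeneracy and fix $\eta>0$. With overwhelming probability, $G$ attains its minimum, and every centered minimizer has $\|(t,\pi)\|_\infty\le\eta$.*

*Proof.* *Step 1: every direction has a cost.* First,

$$\sum_\kappa B_\kappa(t_\kappa)>0\qquad\text{for }0\ne t\in L.\tag{13}$$

Otherwise, by (8), adding a small positive multiple of $t$ to $\lambda^*$ would give another optimal solution, contrary to (N3).

Next, we claim that for every free terminal $\tau$,

$$B_\tau(d):=\sum_{\kappa^+\in\tau}B_\kappa(d)+\sum_{\kappa^-\in\tau}B_\kappa(-d)>0\qquad\text{for }d\ne0.\tag{14}$$

Suppose that $B_\tau(d)=0$ with $d\ne0$. Then $\sum B_\kappa(dt_\kappa^\tau)=0$, so $t^\tau=0$ by (13). Thus every block with one end in $\tau$ has both ends there, and lies in a single lane $(i,i)$. Adjacent blocks of a tight itinerary share a terminal. So a tight itinerary containing one of these blocks contains no others. Since $a^*_{ii}>0$, it must be $(i,i,i)$. Now take $t$ equal to $d/2$ on its supply block, $d$ on its demand block, and zero elsewhere. This vector lies in $L$ and contradicts (13).

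*Step 2: concentration.* Let $\mathcal B$ be the box $\|(t,\pi)\|_\infty\le\eta$, with $t\in L$. Fix a small $\epsilon>0$. The following two events hold with overwhelming probability.

(i) We have $|G-\mathbb EG|\le\epsilon n^2$ throughout $\mathcal B$. Indeed, $G$ is $O(n^2)$-Lipschitz in the maximum norm, so a net of size $e^{O(n)}$ suffices. At each point, Hoeffding's inequality gives failure probability $e^{-\Omega(n^2)}$.

(ii) Starting from the zero vector, setting any one coordinate $\pi_\tau(u)$ to $d=\pm\eta/2$ raises $G$ by at least $n(B_\tau(d)-\epsilon)$. Indeed, the increase is a sum of $O(n)$ independent bounded terms. Its mean is $nB_\tau(d)+O(1)$, by (8) applied to $t^\tau$.

*Step 3: the minimizer is small on average.* Take any minimizer of $G$ on $\mathcal B$ and center it. By (i) and (8), for large $n$,

$$\sum_\kappa\langle B_\kappa(\delta^\kappa)\rangle\le3\epsilon .$$

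Jensen's inequality in both cities gives $\sum B_\kappa(t_\kappa)\le3\epsilon$. Jensen's inequality in one city at a time gives $\sum_\tau\langle B_\tau(\pi_\tau)\rangle\le6\epsilon+O(\|t\|_\infty)$. By (13), (14) and convexity, the quantity

$$\epsilon'=\|t\|_\infty+\sum_\tau\langle|\pi_\tau|\rangle$$

tends to zero with $\epsilon$, uniformly in large $n$.

*Step 4: it is small at every city.* Consider $G$ as a function of one coordinate $\pi_\tau(u)$, with the others at their current values. Its increment from $0$ to $\pm\eta/2$ differs from the one in (ii) by $O(n\epsilon')$. For small $\epsilon$, both increments are therefore positive. By convexity, if $|\pi_\tau(u)|>\eta/2$, then clipping it to $[-\eta/2,\eta/2]$ strictly lowers $G$.

Clipping does not raise $\epsilon'$, so we can clip all coordinates in turn. We may assume $\epsilon'\le\eta/2$, and the result then lies in $\mathcal B$. By minimality, nothing was clipped.

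So the centered point has maximum norm at most $\eta/2$. It is interior to $\mathcal B$, and hence is a global minimizer. The centered global minimizers form a convex set, and we have just shown that none has norm in $(\eta/2,\eta]$. Therefore all have norm at most $\eta/2$. $\square$

## References

Aldous DJ, McDiarmid C, Scott A (2009) Uniform multicommodity flow through the complete graph with random edge-capacities. *Operations Research Letters* 37:299–302.

Brickell J, Dhillon IS, Sra S, Tropp JA (2008) The metric nearness problem. *SIAM Journal on Matrix Analysis and Applications* 30(1):375–396.

Bumpensanti P, Savelsbergh M, Wang H. Integrated pricing and routing on a network. Working paper, Georgia Institute of Technology.

Dinur I, Golubev K (2019) Direct sum testing: The general case. *Proceedings of APPROX/RANDOM 2019*.

Dross F (2016) Fractional triangle decompositions in graphs with large minimum degree. *SIAM Journal on Discrete Mathematics* 30(1):36–42.

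Drusvyatskiy D, Lewis AS (2011) Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society* 139(7):2519–2527.

Fernández-Val I, Weidner M (2016) Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics* 192(1):291–312.

Gruslys V, Letzter S (2020) Fractional triangle decompositions in almost complete graphs. arXiv:2008.05313.

Iri M (1971) On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. *Journal of the Operations Research Society of Japan* 13:129–135.

Khandwawala M, Sundaresan R (2010) Optimal multicommodity flow through the complete graph with random edge capacities. *Journal of Applied Probability* 47(1):201–215.

Lin CC, Lee SC (2015) Zone pricing for time-definite LTL freight transportation with elastic demand. *Computers & Operations Research* 62:51–60.

Linial N, Meshulam R (2006) Homological connectivity of random 2-complexes. *Combinatorica* 26(4):475–487.

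Mitra D, Ramakrishnan K, Wang Q (2001) Combined economic modeling and traffic engineering: Joint optimization of pricing and routing in multi-service networks. *Proc. 17th International Teletraffic Congress*, 73–85.

Mordant G (2026) A central limit theorem for the random assignment problem. arXiv:2608.05123.

Onaga K, Kakusho O (1971) On feasibility conditions of multicommodity flows in networks. *IEEE Transactions on Circuit Theory* 18(4):425–429.

Sharkey TC (2011) Network flow problems with pricing decisions. *Optimization Letters* 5(1):71–83.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).
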